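# Conditional Exponential Families under Isoperimetry: Easy to Estimate, Hard to Learn to Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional score matching can fit a model with spurious modes even when every true conditional density is unimodal. We determine when this failure can be repaired in polynomial time in the kernel conditional exponential family, with geometric assumptions on the true distribution only. If the true conditionals satisfy a Poincaré inequality, a correction of the score matching estimator gives an unnormalized density that is accurate in KL divergence. Its cost is polynomial in the parameter norm, the Poincaré constant and the effective dimension. Under the same hypothesis, no polynomial-time method learns to sample unless RSA can be inverted. This holds for pairwise models that mix rapidly and whose conditionals are exponentially close to Gaussian. If the conditionals are exactly log-concave, a sampler can be learned in polynomial time for every bounded smooth kernel, at the optimal rate $n^{-1/4}$ in total variation, up to a logarithmic factor.

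## 1 Introduction

A model of a conditional distribution $p_0(y|x)$ has two main uses: comparing the plausibility of responses $y$, and generating a response at a new input $x$. Learning theory treats these as separate tasks (Kearns et al., 1994). For unnormalized models they are usually approached together, by fitting an energy function and then running a gradient-based Markov chain on it. We ask when each task can be solved in polynomial time if $x$ and $y$ are both high-dimensional.

Our setting is the kernel conditional exponential family (KCEF) of Arbel and Gretton (2018), which builds on Sriperumbudur et al. (2017). Its parameter is fitted by score matching (Hyvärinen, 2005), at the cost of one linear system. Arbel and Gretton prove asymptotic rates under a source condition. Their Appendix D also records a failure: if the response lies in one region for $x>0$ and in a disjoint region for $x\le0$, then a model that always uses both regions has zero loss.

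This differs from the familiar blindness of score matching to the weights of a mixture (Wenliang and Kanagawa, 2020). Each true conditional can be unimodal and easy to sample, and only the *fitted* model has a second mode. The data say nothing about the score there, and in high dimension one cannot search the whole space for such modes. Is good geometry of the true conditionals enough for efficient learning?

Existing guarantees rely on further assumptions. The finite-sample bound of Koehler et al. (2023) needs a log-Sobolev inequality for every member of the fitted class, while their result under a Poincaré inequality for the truth is asymptotic. Guth et al. (2023) treat strongly log-concave conditionals, but need a lower bound on the Hessian of the loss. That bound can be exponentially small, and it is zero in infinite dimension. Pabbaraju et al. (2023) and Smedira et al. (2026) study polynomial energies, whose local behaviour determines their global behaviour.

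Without covariates, the sampling question has a positive answer. Koehler et al. (2025) show that a Poincaré inequality for the truth and an $L^2$-accurate score suffice, provided Langevin dynamics is started at the training points. In a conditional model, however, a new $x$ comes with no response to start from.

The closest negative result is due to Risteski and Vuong (2026), who use digital signatures to show that learning to sample from Ising models is hard. Their models remain hard when the true parameters are given, so the result leaves open the case of models that mix rapidly.

Section 2 presents the model and the two tasks. Our first contribution, in Section 3, is a density estimator that removes spurious modes without having to find them (Theorem 1). As far as we know, it is new even without covariates. Our second contribution, in Section 4, is that rapid mixing of every conditional does not suffice for learning to sample (Theorem 2), whereas log-concavity does (Theorem 3). For families of polynomial dimension, the picture is as follows.

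| True conditionals | Unnormalized density | Sampler |
|---|---|---|
| Poincaré, no covariate | polynomial (Theorem 1) | polynomial (Koehler et al., 2025) |
| Poincaré | polynomial (Theorem 1) | hard under RSA (Theorem 2) |
| Log-concave | polynomial (Theorem 1) | polynomial (Theorem 3) |

All results concern the well-specified case. We have not optimized the polynomials, and we report no experiments.

## 2 Kernel Conditional Exponential Families

### 2.1 The model and score matching

Let $\mathcal H$ be a vector-valued RKHS with feature map $\phi(x,y)=\Gamma_xk(y,\cdot)$, where $x\in\mathcal X$ and $y\in\mathbb R^d$. Write $T(x,y)=\langle T,\phi(x,y)\rangle$. The KCEF consists of the conditional densities
$$p_T(y|x)\propto q_0(y)\exp T(x,y),\qquad T\in\mathcal H .$$
We observe $n\ge2$ independent pairs $(X_b,Y_b)$ from $\pi(dx)\,p_0(y|x)\,dy$. The marginal $\pi$ is arbitrary, and all derivatives are taken in $y$.

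The standing assumptions (A)–(C) are listed in Appendix A. They say that $q_0$ is standard Gaussian, that $\phi$ and its first two derivatives are bounded by one, and that $p_0=p_{T_0}$ with $\|T_0\|\le B$. We take $B\ge\max(2,\sqrt d)$, so that $B$ also accounts for the dimension. The ratio $p_0/q_0$ can be exponential in $B$, which rules out importance sampling from $q_0$.

Define
$$C_{x,y}=\sum_{i=1}^d\partial_i\phi\otimes\partial_i\phi,\qquad \xi_{x,y}=\sum_{i=1}^d\big(\partial_i^2\phi-y_i\,\partial_i\phi\big).$$
Let $C,\xi$ be their expectations and $\hat C,\hat\xi$ their sample averages. Integration by parts gives $\xi=-CT_0$ (Arbel and Gretton, 2018, Theorem 3). Hence
$$\tfrac12\langle T,CT\rangle+\langle T,\xi\rangle=J(T)+\text{const},\qquad J(T):=\tfrac12\,\mathbb E\,|\nabla(T-T_0)(X,Y)|^2 .\tag{1}$$
Their estimator is $\hat T=-(\hat C+\lambda I)^{-1}\hat\xi$.

### 2.2 Unnormalized density estimation and sampling

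A *density estimator* returns an efficiently computable function proportional, for each $x$, to a density $\hat p(\cdot|x)$. Its error is
$$KL(p_0\|\hat p)=\int KL\big(p_0(\cdot|x)\,\|\,\hat p(\cdot|x)\big)\,\pi(dx).$$
The normalizer need not be computed, but it enters this error, so spurious mass is penalized wherever it lies.

A *sampler* is an efficient randomized map from $x$ to $y$. If its output has law $\nu(\cdot|x)$, its error $TV(p_0,\nu)$ is the $\pi$-average of the total variation distance. The basic example is the Langevin chain
$$Y^{j+1}=(1-h)Y^j+h\nabla T(x,Y^j)+\sqrt{2h}\,\eta^j,\qquad \eta^j\sim\mathcal N(0,I).\tag{2}$$

Our main geometric assumption, (P), is that each $p_0(\cdot|x)$ satisfies a Poincaré inequality with constant $C_P$. Under (P), the chain (2) with $T=T_0$ samples in polynomial time (Lemmas 5 and 6). Log-concave conditionals satisfy (P) with $C_P=O(\mathbb E[|Y|^2\mid x])=O(B^2)$ (Bobkov, 1999).

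Even strong log-concavity does not make $p_{\hat T}$ a good estimator. The following quantitative form of the failure case is proved in Appendix D.

**Proposition 1.** *There is $c>0$ such that, for every large $B$, some model satisfying (A)–(C) with $d=1$ and $\dim\mathcal H=2$ has the following property. The density $p_0$ is $\frac12$-strongly log-concave, and with probability at least $1-ne^{-cB}$,*
$$TV(p_0,p_{\hat T})\ge1-e^{-cB}\quad\text{for all }\lambda>0 .$$

## 3 Corrected KCEF and consistency

We keep $\hat T$, and lower its value at points that fail a test. Fix $\delta\in(0,1)$, let $\lambda=6/\sqrt{n\delta}$, and set
$$\Phi(x,y)=2B\lambda(\hat C+\lambda I)^{-1}\phi(x,y),\qquad w(x,y)^2=\sum_{i=1}^d\|\partial_i\Phi(x,y)\|^2 .$$
Thus $\Phi$ is the part of the feature that the observed scores leave undetermined. Put
$$R=3B+\sqrt{2\log n},\qquad \tau=2C_PR^2,\qquad N=\lceil2^{12}B^2R^2\tau^2\rceil,\qquad h=\tau/N .$$

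A *trial* at $(x,y)$ runs (2) with $T=\hat T$ from $Y^0=y$. It *passes* if
$$h\sum_{j<N}w(x,Y^j)^2\le\frac1{32}\qquad\text{and}\qquad\|\Phi(x,Y^N)-\Phi(x,Y^0)\|\le2 .\tag{3}$$
Draw $k_0=\lceil32B+8\log n\rceil$ independent noise sequences once, and use them for all $(x,y)$. The point $(x,y)$ is *accepted* if $|y|\le R$ and more than half of the $k_0$ trials pass. The corrected estimator is
$$\hat p(y|x)\propto q_0(y)\exp\Big(\hat T(x,y)-4B\cdot\mathbf 1\{(x,y)\text{ is not accepted}\}\Big).\tag{4}$$
Let $d_\lambda=\operatorname{tr}\big(C(C+\lambda I)^{-1}\big)$ be the effective dimension.

**Theorem 1.** *Assume (A)–(C) and (P). The right side of (4) can be evaluated in time polynomial in $n$, $B$ and $C_P$. With probability at least $1-\delta$ over the sample,*
$$\mathbb E\,KL(p_0\|\hat p)\;\lesssim\;C_PB^3(B^2+\log n)\,\frac{d_\lambda}{\sqrt{n\delta}}+\frac Bn ,$$
*where the expectation is over the noise of the trials.*

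The proof is in Appendix B.1. If $\dim\mathcal H=m$, then $d_\lambda\le m$, and error $\epsilon$ needs time and sample size polynomial in $m,B,C_P,1/\epsilon$ and $1/\delta$. If the eigenvalues of $C$ decay as $j^{-\alpha}$ with $\alpha>1$, the rate is $n^{-(1-1/\alpha)/2}\log n$. No source condition or eigenvalue lower bound is used, and the other members of the family may be arbitrarily multimodal.

The idea is that the first condition in (3) certifies that the fitted chain has behaved like the true chain. The true chain mixes from every starting point in the ball of radius $R$, so the trial probably ends at a typical response. The second condition then shows that the error $\hat T-T_0$ is about the same at $y$ as at typical responses. Hence $y$ cannot carry much spurious mass. Conversely, a trial started at a typical response stays where $w$ is small, and passes.

Abstaining where a confidence width is large is the principle of "knows what it knows" learning (Li et al., 2008). Confidence sets for conditional score matching appear in Li et al. (2022).

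## 4 Learning to sample

### 4.1 Hardness under rapid mixing

Theorem 1 lets us recognize a good response. We now show that it can be infeasible to produce one.

The *RSA assumption* states that, for a random $\ell$-bit public key $(\mathsf N,\mathsf e)$ and a uniform residue $\mathsf a$, no randomized polynomial-time algorithm recovers $\mathsf a$ from $(\mathsf N,\mathsf e,\mathsf a^{\mathsf e}\bmod\mathsf N)$, except with probability $\ell^{-\omega(1)}$.

**Theorem 2.** *There are a fixed smooth kernel $k_1$ on $\mathbb R$, of rank at most seven, and dimensions $p,d$ polynomial in $\ell$, with the following property. Consider the pairwise KCEF on $\{\pm1\}^p\times\mathbb R^d$ given by*
$$\Gamma(x,x')\propto(1+\langle x,x'\rangle)\,I,\qquad k(y,y')=\Big(\sum_{i=1}^dk_1(y_i,y_i')\Big)^2 .$$
*Each RSA key pair of length $\ell$ determines $\pi$ and $T_0$ satisfying (A)–(C) with $B=\operatorname{poly}(\ell)$, such that:*

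1. *For every $x$ in the support of $\pi$, the density $p_0(\cdot|x)$ has Poincaré constant at most $1$ and log-Sobolev constant $\operatorname{poly}(\ell)$.*
2. *For every such $x$, it is within $2^{-\ell}$ in total variation of a Gaussian whose covariance is known and independent of $x$.*
3. *Under the RSA assumption, every polynomial-time learner that returns a polynomial-time sampler $\nu$ has $\mathbb E\,TV(p_0,\nu)\ge1-\ell^{-\omega(1)}$. The expectation includes the random key.*

The proof is in Appendix B.2. The form of the sampler is unrestricted, so the theorem covers autoregressive networks and diffusion models as well as Markov chains. On these same instances the true model is easy to sample, and Theorem 1 learns the density. In particular, the guarantee of Koehler et al. (2025) has no conditional analogue.

The covariate encodes a ciphertext, and the mean response encodes its decryption. When the current response is wrong, the energy switches on a circuit that uses the secret key to correct it. When the response is right, the circuit is switched off and its wires forget the key. The key is therefore responsible for rapid mixing, but it affects the density only where data essentially never fall.

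Embedding circuits in random fields goes back to Bogdanov et al. (2008), and erasing intermediate results to Bennett (1973). The main work here is to do both without creating any spurious critical point.

### 4.2 Log-concave conditionals

Assume now (L): the true conditionals are log-concave on a known closed convex set $\mathcal K$, possibly $\mathbb R^d$. Imposing this on $T$ would mean checking a Hessian at every $(x,y)$. We will see that it suffices to penalize violations along pairs of paths that the learner can simulate.

Let $\Pi$ be the projection on $\mathcal K$. In this subsection, set
$$\tau=44B^2\log n,\qquad N=\lceil\tau B^2\sqrt n\rceil,\qquad h=\tau/N,$$
and use the chain
$$Y^{j+1}=F_T(Y^j)+\sqrt{2h}\,\eta^j,\qquad F_T(y)=(1-h)\Pi y+h\nabla T(x,\Pi y).\tag{5}$$

Two copies $Y,\tilde Y$ are *coupled by reflection* as follows. Let $\mu,\tilde\mu$ be the means of their next steps, and draw $Y^{j+1}$. Evaluate at $Y^{j+1}$ the ratio of the $\mathcal N(\tilde\mu,2hI)$ density to the $\mathcal N(\mu,2hI)$ density. With probability equal to this ratio, capped at one, set $\tilde Y^{j+1}=Y^{j+1}$. Otherwise, let $\tilde Y^{j+1}$ be the reflection of $Y^{j+1}$ in the hyperplane bisecting $\mu$ and $\tilde\mu$.

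Start from $T_1=0$. For $b=1,\dots,n$:

1. With $x=X_b$ and $T=T_b$, run coupled chains from $Y^0=Y_b$ and $\tilde Y^0=0$.
2. Holding these paths fixed, form the convex functions
$$H_b(T)=\frac1\tau\sum_{j=1}^N\Big(|F_T(Y^j)-F_T(\tilde Y^j)|-|Y^j-\tilde Y^j|\Big)_+,$$
$$L_b(T)=\tfrac12\langle T,C_{X_b,Y_b}T\rangle+\langle T,\xi_{X_b,Y_b}\rangle+H_b(T).$$
3. Obtain $T_{b+1}$ by a subgradient step on $L_b$ with step size $1/(5\sqrt n)$, followed by projection on $\{\|T\|\le B\}$.

Finally, choose $b$ uniformly. At a new $x$, the sampler $\nu$ runs $N$ steps of (5) with $T=T_b$, starting from the origin.

**Theorem 3.** *Assume (A)–(C) and (L). Training and sampling take time polynomial in $n$ and $B$, and*
$$\mathbb E\,TV(p_0,\nu)\;\lesssim\;\frac{B^2\sqrt{\log n}}{n^{1/4}}+N\,\mathbb P(Y\notin\mathcal K).$$
*No estimator achieves $o(n^{-1/4})$ uniformly under these assumptions, even for $d=1$, $B=2$ and $\mathcal K=\mathbb R$.*

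The proof is in Appendix B.3. The last term vanishes for log-concave conditionals, and the effective dimension does not appear. Score matching keeps the chain started at the data close to equilibrium, and the penalty forces the chain started at the origin to meet it. By Theorem 2, log-concavity cannot be relaxed to exponential closeness to a Gaussian.

The analysis combines reflection coupling (Eberle, 2016; Eberle and Majka, 2019) with online learning on the learner's own trajectories (Zinkevich, 2003; Ross et al., 2011). As in short-run MCMC (Nijkamp et al., 2019), the output is a finite chain, and we make no claim about its stationary law.

# Appendices

## A Preliminaries

### A.1 Notation

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the norm of $\mathcal H$ and for operator norms. The symbol $\lesssim$ hides a universal constant. For fixed $x$, the *true diffusion* is
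$$dZ_t=\big(\nabla T_0(x,Z_t)-Z_t\big)\,dt+\sqrt2\,dW_t .$$
Its stationary law is $p_0(\cdot|x)$.

Running times in Theorems 1 and 3 count arithmetic operations, random draws, and evaluations of elementary functions and of the kernel and its derivatives. In Theorem 2 the learner is a randomized Turing machine, which reads finitely many bits of each real number.

### A.2 Assumptions

**(A)** The base density $q_0$ is that of $\mathcal N(0,I_d)$.

**(B)** The space $\mathcal H$ is separable, and $\phi$ is measurable and twice continuously differentiable in $y$. At every $(x,y)$, each of the following is at most one:
$$\|\phi\|^2,\qquad\sum_i\|\partial_i\phi\|^2,\qquad\sum_{i,j}\|\partial_i\partial_j\phi\|^2,\qquad\Big\|\sum_i\partial_i^2\phi\Big\|^2 .$$

**(C)** We have $p_0=p_{T_0}$ with $\|T_0\|\le B$, for a known $B\ge\max(2,\sqrt d)$.

Any finite bounds in (B) can be reduced to one by rescaling the kernel. Assumption (B) implies that $|T|$, $|\nabla T|$ and $\|\nabla^2T\|$ are at most $\|T\|$ everywhere. The next two assumptions are used only where stated.

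**(P)** For a known $C_P\ge1$ and $\pi$-almost every $x$, all smooth $f$ satisfy $\operatorname{Var}_{p_0(\cdot|x)}f\le C_P\,\mathbb E_{p_0(\cdot|x)}|\nabla f|^2$.

**(L)** For $\pi$-almost every $x$, we have $\nabla^2T_0(x,\cdot)\preceq I$ on a known closed convex set $\mathcal K$ with a polynomial-time projection.

## B Theorems

### B.1 Consistency of the corrected estimator

**Lemma 1 (Confidence set).** *With probability at least $1-\delta$, there is $v\in\mathcal H$ with $\|v\|\le1$ such that*
$$(\hat T-T_0)(x,y)=\langle v,\Phi(x,y)\rangle\quad\text{for all }x,y,$$
*and a fresh pair $(X,Y)$ satisfies $\mathbb E\,w(X,Y)^2\le6B^2\lambda d_\lambda$.*

*Proof.* The vector $C_{X,Y}T_0+\xi_{X,Y}$ has mean zero and norm at most $B+1+|Y|$. By Lemma 4, its second moment is at most $16B^2$. Let $\hat\zeta$ be its sample average. Since also $\|C_{x,y}\|_{HS}\le1$, Chebyshev's inequality shows that, with probability at least $1-\delta$,
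$$\|\hat C-C\|\le\sqrt{2/(n\delta)}\le\lambda/4,\qquad\|\hat\zeta\|\le4B\sqrt{2/(n\delta)}\le\lambda B .$$

Put $M=\lambda(\hat C+\lambda I)^{-1}$, so that $0\preceq M\preceq I$. Then $\hat T-T_0=-M(\hat\zeta/\lambda+T_0)$, and we take $v=-(\hat\zeta/\lambda+T_0)/(2B)$. Finally, $\hat C+\lambda I\succeq\frac34(C+\lambda I)$, so
$$\mathbb E\,w^2=4B^2\operatorname{tr}(M^2C)\le4B^2\operatorname{tr}(MC)\le\tfrac{16}3B^2\lambda d_\lambda.\qquad\square$$

*Proof of Theorem 1.* Let $S:\mathcal H\to\mathbb R^{nd}$ send $T$ to $(\partial_iT(X_b,Y_b))_{b,i}$. Then $M=I-S^*(SS^*+n\lambda I)^{-1}S$, where $SS^*$ is the Gram matrix used to compute $\hat T$. So (3) can be checked with polynomially many kernel evaluations.

Work on the event of Lemma 1, and write $\Delta=\hat T-T_0$. Then $|\Delta|\le2B$ and $|\nabla\Delta|\le w$. Fix $x$ and drop it from the notation. Let $\bar\Phi$, $\bar\Delta$ and $\varrho$ be the means of $\Phi$, $\Delta$ and $w^2$ under $p_0(\cdot|x)$. Applying (P) to each coordinate of $\Phi$ gives
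$$\mathbb E\,\|\Phi(Y)-\bar\Phi\|^2\le C_P\varrho .\tag{6}$$

**Step 1: comparison with the true diffusion.** Let $P(y)$ be the probability that a trial passes. Let $P^Z(y)$ be the probability that $(Z_{jh})_{j\le N}$, started at $y$, satisfies (3). We claim that
$$|P(y)-P^Z(y)|\le\tfrac18\qquad\text{for }|y|\le R.\tag{7}$$

Consider an intermediate chain. At step $j$ it uses $\hat T$ if $h\sum_{i\le j}w(Y^i)^2\le1/32$, and it uses $T_0$ otherwise. On paths satisfying (3), its density equals that of the $\hat T$-chain, so it passes with probability $P(y)$.

Each step that uses $\hat T$ contributes $h|\nabla\Delta(Y^j)|^2/4$ to its KL divergence from the $T_0$-chain, and the other steps contribute nothing. This divergence is therefore at most $2^{-7}$. By Lemma 5, the divergence of $(Z_{jh})_{j\le N}$ from the $T_0$-chain is at most $32B^2R^2\tau^2/N\le2^{-7}$. Two applications of Pinsker's inequality prove (7).

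**Step 2: far points are rejected.** Call $y$ *far* if $\|\Phi(y)-\bar\Phi\|>3$. Suppose that $C_P\varrho\le1/16$, and let $y$ be far with $|y|\le R$.

If the diffusion from $y$ satisfies (3), then $\|\Phi(Z_\tau)-\bar\Phi\|>1$. By (6) and Lemma 6, this has probability at most $\frac1{16}+\frac12e^{-R^2/2}\le\frac18$. Thus $P(y)\le1/4$. By Hoeffding's inequality, $y$ is accepted with probability at most $e^{-k_0/8}\le e^{-4B}/n$.

**Step 3: typical points are accepted.** Start the diffusion from $Y\sim p_0(\cdot|x)$, so that it is stationary. By Markov's inequality, the first condition in (3) fails with probability at most $32\tau\varrho$. The second fails only if $\|\Phi-\bar\Phi\|>1$ at one of the two endpoints, which has probability at most $2C_P\varrho$. Hence $\mathbb E[1-P^Z(Y)]\le33\tau\varrho$.

If $|y|\le R$ and $P(y)<3/4$, then $1-P^Z(y)>1/8$ by (7). If $|y|\le R$ and $P(y)\ge3/4$, then $y$ is rejected with probability at most $e^{-k_0/8}$. Together with Lemma 4, this gives
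$$\mathbb P(Y\text{ is rejected})\le264\,\tau\varrho+2/n .$$

**Step 4: the divergence.** Put $g=\Delta-\bar\Delta-4B\cdot\mathbf 1\{\text{rejected}\}$. Then $\hat p\propto p_0e^g$, so
$$KL\big(p_0(\cdot|x)\,\|\,\hat p(\cdot|x)\big)=\log\mathbb E\,e^{g(Y)}-\mathbb E\,g(Y)\le\mathbb E\big[e^{g(Y)}-1-g(Y)\big].$$
We bound the integrand in three cases.

- At rejected points, $-8B\le g\le0$, so it is at most $8B$.
- At accepted points that are not far, $|g|\le\|\Phi-\bar\Phi\|\le3$, so it is at most $2\|\Phi-\bar\Phi\|^2$.
- At accepted far points, it is at most $e^{4B}$.

If $C_P\varrho\le1/16$, then (6) and Steps 2 and 3 bound the expected divergence by
$$8B(264\,\tau\varrho+2/n)+2C_P\varrho+1/n .$$
If $C_P\varrho>1/16$, the divergence is at most $\sup g-\inf g\le8B\le128BC_P\varrho$. In both cases it is $\lesssim B\tau\varrho+B/n$. Integrating over $x$ and using $\int\varrho\,d\pi\le6B^2\lambda d_\lambda$ completes the proof. $\square$

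### B.2 Hardness of learning to sample

**The circuits.** Bits take the values $\pm1$, with $+1$ meaning true. Let $\mathsf d$ be the secret exponent and $s$ its bit string. Draw $\mathsf a$ uniformly modulo $\mathsf N$, and let $\mathsf c=\mathsf a^{\mathsf e}$. Following Kearns and Valiant (1994), we include repeated squares in the input:

- $x$ lists $\mathsf N$, $\mathsf e$ and the residues $\mathsf c^{2^i}$ for $0\le i<2\ell$. Its law is $\pi$.
- $u^*=u^*(x)$ lists the residues $\mathsf a^{2^i}$ for $0\le i<\ell$.

Iterated products and remainders of integers have circuits of polynomial size and logarithmic depth, constructible in polynomial time (Beame et al., 1986). This gives two such circuits, made of two-input NAND gates and depending only on $\ell$.

The circuit $\mathrm{Inv}(x,s)$ outputs $u^*$, by multiplying the residues $\mathsf c^{2^{i+j}}$ over the nonzero binary digits $j$ of $\mathsf d$.

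The circuit $\mathrm{Ver}(x,u)$ checks that $u$ lists reduced residues, each the square of the previous one, and that their product over the nonzero digits of $\mathsf e$ is $\mathsf c$. Since RSA is a permutation, it accepts if and only if $u=u^*$.

**The energy.** Fix smooth nondecreasing functions $\psi$ and $\theta$ on $\mathbb R$ such that $\psi=0$ on $(-\infty,\frac14]$, $\psi=1$ on $[\frac12,\infty)$, and $\theta(v)=\operatorname{sign}v$ for $|v|\ge\frac14$. Put
$$\psi_1(v)=\psi(v-\tfrac14),\qquad\omega(v)=1-\psi(|v|).$$
Scalar functions act on vectors coordinatewise.

The response is $y=(u,t,z)$, where $u$ is a real vector of the same length as $u^*$, $t$ is a scalar, and $z$ is a vector of *wires*. Each wire $z_j$ has a target $A_j\in[-3,3]$ and a residual $r_j=z_j-A_j$. There are three kinds of wire.

- Each bit $s_j$ has a *key wire*, with target $-1+(1+s_j)\psi(t)$. The circuit Inv reads these wires in place of $s$.
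- Each gate of Inv and Ver has a *gate wire*, with target $1-\theta(\alpha)-\theta(\alpha')$. Its inputs $\alpha,\alpha'$ are coordinates of $x$, coordinates of $u$, or earlier wires. On Boolean inputs, the target lies in $\{-1,1,3\}$ and its sign is their NAND. We write $z_{\rm ver}$ and $z_{{\rm out},i}$ for the output gates of Ver and Inv.
- Each coordinate $u_i$ has two *switch wires* $o_i^\pm$, with targets $\psi_1(t)\pm\theta(z_{{\rm out},i})-1$.

For a small $\varepsilon>0$, define
$$V=1-\psi(z_{\rm ver})+\sum_i\omega(u_i),$$
$$\mathcal E=(1-t)^2V+\varepsilon^3\sum_{i,\pm}\psi(o_i^\pm)(u_i\mp1)^2+\varepsilon^4\big(|u-\theta(u)|^2+t^2\big),$$
$$U=|r|^2+\varepsilon^6\mathcal E .$$
All the terms are nonnegative. Let $\bar z(u,t)$ solve the triangular system $r=0$, and put
$$y^*=\big(u^*,0,\bar z(u^*,0)\big),\qquad Q=y^*+[-\tfrac18,\tfrac18]^d\subset(-4,4)^d .$$
Since $\psi(0)=0$, the point $y^*$ can be computed from $x$ and $u^*$ without the key.

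**Lemma 2 (Landscape).** *For $\varepsilon$ a sufficiently small inverse polynomial in $\ell$, and every $x$ in the support of $\pi$:*

*(a) On $Q$, $U=\sum_jm_j(y_j-y_j^*)^2$, where $m_j=1$ for wires and $m_j=\varepsilon^{10}$ otherwise.*

*(b) Outside $Q$, $U\ge\varepsilon^{10}/64$.*

*(c) On $[-5,5]^d\setminus Q$, $|\nabla U|\ge\varepsilon^{12}$.*

*(d) If $|y_j|\ge4$, then $\operatorname{sign}(y_j)\,\partial_jU\ge\varepsilon^{10}$.*

*Proof.* (a) At $y^*$, key and gate wires lie in $\{-1,1,3\}$, and switch wires lie in $\{-2,0\}$. So every occurrence of $\theta,\psi,\psi_1,\omega$ is constant on $Q$. In particular $V=0$, $\psi(o_i^\pm)=0$ and $\theta(u)=u^*$ there.

(b) Suppose that $U<\varepsilon^{10}/64$. Then $|r|$, $|t|$ and $|u-\theta(u)|$ are less than $1/8$, and $V<1$. The last inequality gives $|u_i|>1/4$ for all $i$, so $\theta(u)$ is Boolean. The key targets equal $-1$. By induction along the circuits, every wire is within $1/8$ of its value in $\bar z(u,t)$.

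Since $V<1$ also gives $\psi(z_{\rm ver})>0$, the circuit Ver accepts $\theta(u)$. Thus $\theta(u)=u^*$ and $\bar z(u,t)=\bar z(u^*,0)$, so $y\in Q$.

(c) Let $O_\ell(\cdot)$ hide factors that are polynomial in $\ell$ and independent of $\varepsilon$, $x$ and the key. We use $(u,t,r)$ as coordinates. Each target depends on at most two variables, and the depth is $O(\log\ell)$. By the chain rule, the map $(u,t,r)\mapsto z$ therefore has first and second derivatives of size $O_\ell(1)$. The same holds for $\mathcal E$ as a function of $(u,t,r)$, when the coordinates of $(u,t)$ lie in $[-5,5]$.

Let $y\in[-5,5]^d$ satisfy $|\nabla U|<\varepsilon^{12}$. We must show that $y\in Q$. In the new coordinates, the gradient of $|r|^2+\varepsilon^6\mathcal E$ is $O_\ell(\varepsilon^{12})$. Its $r$-component gives $|r|=O_\ell(\varepsilon^6)$, and its other components give $|\nabla_{u,t}\mathcal E|=O_\ell(\varepsilon^6)$. Moving $r$ to zero, we find that $\bar{\mathcal E}(u,t)=\mathcal E(u,t,\bar z(u,t))$ satisfies
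$$|\nabla\bar{\mathcal E}(u,t)|=O_\ell(\varepsilon^6)\le\varepsilon^5.\tag{8}$$

We next compute $\bar{\mathcal E}$. At $r=0$, the function $V$ equals a function $\bar V(u)$ of $u$ alone. If $t\le1/2$, all switch wires are nonpositive. If $t\ge1/2$, the key wires equal $s$, so $\theta(z_{{\rm out},i})=u_i^*$. In both cases, with $\psi_2=\psi\circ\psi_1$,
$$\bar{\mathcal E}=(1-t)^2\bar V(u)+\varepsilon^3\psi_2(t)|u-u^*|^2+\varepsilon^4\big(|u-\theta(u)|^2+t^2\big).$$

Suppose that $\bar V(u)\ge1$. Then $|u-u^*|\ge1/2$, because $\bar V$ vanishes when $u_i^*u_i\ge1/2$ for all $i$. There are two possibilities.

- If $|1-t|\ge\varepsilon^2$, then $|\partial_t\bar{\mathcal E}|\ge2\varepsilon^2-O_\ell(\varepsilon^3)$.
- If $|1-t|<\varepsilon^2$, then $\psi_2(t)=1$ and $|\nabla_u\bar{\mathcal E}|\ge\varepsilon^3-O_\ell(\varepsilon^4)$.

Both contradict (8), so $\bar V(u)<1$.

As in (b), this implies $u_i^*u_i>1/4$ for all $i$. Near $u$ we then have $\theta(u)=u^*$ and $\bar V=\sum_i\omega(u_i)$. Each $\omega(u_i)$ is nonincreasing as $u_i$ moves towards $u_i^*$. Hence
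$$\langle\nabla_u\bar{\mathcal E},u-u^*\rangle\ge2\varepsilon^4|u-u^*|^2,$$
and (8) gives $|u-u^*|\le\varepsilon/2$. Therefore $\bar V(u)=0$ and $\partial_t\bar{\mathcal E}=2\varepsilon^4t+O(\varepsilon^5)$, so $t=O(\varepsilon)$. It follows that $\bar z(u,t)=\bar z(u^*,0)$. Since $|z-\bar z(u,t)|=O_\ell(|r|)$, we conclude that $y\in Q$.

(d) The functions $\theta,\psi,\psi_1,\omega$ are locally constant at $y_j$. If $y_j$ is a wire, then $\partial_jU=2(y_j-A_j)$ with $|A_j|\le3$. Otherwise, $\partial_jU$ is a nonnegative combination of $y_j-1$, $y_j$ and $y_j+1$, with total weight at least $2\varepsilon^{10}$. $\square$

*Proof of Theorem 2.* Fix a smooth odd function $\sigma:\mathbb R\to(-5,5)$ that equals the identity on $[-4,4]$, has bounded second derivative, and satisfies $c/(1+v^2)\le\sigma'(v)\le1$ for some $c>0$. For $\beta$ a sufficiently large polynomial in $\ell$, let
$$p_0(y|x)\propto q_0(y)\exp\big(-\beta U(\sigma(y))\big).$$

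**Step 1: membership in the family.** Let $\mathcal F=\{1,\sigma,\sigma^2,\theta,\psi,\psi_1,\omega\}$ and $k_1(v,v')=\sum_{f\in\mathcal F}f(v)f(v')$. The last four functions in $\mathcal F$ are unchanged by composition with $\sigma$.

Expand the squares in $U(\sigma(y))$, and discard the terms that depend only on $x$. What remains is a combination of functions $f(y_i)f'(y_j)$ and $x_\alpha f(y_i)f'(y_j)$, with $f,f'\in\mathcal F$ and polynomially bounded coefficients. These functions are the features of the stated kernel. After rescaling the kernel by an inverse polynomial, (B) and (C) hold with $B=\operatorname{poly}(\ell)$.

**Step 2: the Poincaré inequality.** We use a Lyapunov argument in the style of Bakry et al. (2008). Write $p=p_0(\cdot|x)$ and $v(y)=(\nabla U)(\sigma(y))$. Let $K\ge1$ be a polynomial bound on $|v|$ and $|\operatorname{div}v|$, and let $K_1=5dK$. Define
$$\Lambda=-\frac{\operatorname{div}(pv)}p=\beta\sum_j\sigma'(y_j)v_j^2+\sum_jy_jv_j-\operatorname{div}v .$$
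By Lemma 2(d),
$$\Lambda\ge\beta\sum_j\sigma'(y_j)v_j^2+\varepsilon^{10}\sum_{j:\,|y_j|\ge4}|y_j|-K_1 .$$
Let $K_2=2K_1\varepsilon^{-10}$. If some $|y_j|\ge K_2$, the second term is at least $2K_1$. If not, and $y\notin Q$, then by Lemma 2(c) the first term is at least $c\beta\varepsilon^{24}/(1+K_2^2)$. This exceeds $2K_1$ for large $\beta$. Hence $\Lambda\ge K_1-2K_1\mathbf 1_Q$ everywhere.

Let $f$ be smooth and bounded, with bounded gradient. Subtract a constant so that $\int_Qf\,dp=0$. By Lemma 2(a), $p$ is $2\beta\varepsilon^{10}$-strongly log-concave on the convex set $Q$. So for $\beta\varepsilon^{10}\ge2$, we have $\int_Qf^2dp\le\frac14\|\nabla f\|_2^2$, with norms in $L^2(p)$.

Integration by parts gives $\int f^2\Lambda\,dp=2\int f\,\langle v,\nabla f\rangle\,dp$. Therefore
$$\|f\|_2^2\le\frac{2K}{K_1}\|f\|_2\|\nabla f\|_2+2\int_Qf^2dp\le\tfrac12\|f\|_2\|\nabla f\|_2+\tfrac12\|\nabla f\|_2^2 .$$
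Thus $\operatorname{Var}_pf\le\|f\|_2^2\le\|\nabla f\|_2^2$, and the inequality extends to all smooth $f$ by approximation. Lemma 7 gives the log-Sobolev inequality. This proves claim 1.

**Step 3: Gaussian approximation.** Let $\gamma_x$ be the Gaussian with density proportional to
$$q_0(y)\exp\Big(-\beta\sum_jm_j(y_j-y_j^*)^2\Big).$$
By Lemma 2(a), this function agrees on $Q$ with $q_0e^{-\beta U\circ\sigma}$. By Lemma 2(b), each has integral at most $e^{-\beta\varepsilon^{10}/64}$ outside $Q$.

The cube of half-width $(\beta d)^{-1/2}$ around $y^*$ shows that their common integral over $Q$ is at least $e^{-O(d\log(\beta d))}$. For a large polynomial $\beta$, both laws thus give $Q$ mass at least $1-2^{-\ell}$. They have the same conditional law on $Q$, which proves claim 2.

**Step 4: the reduction.** Suppose that a learner has expected error $1-\kappa$. Given a challenge $(\mathsf N,\mathsf e,\mathsf c)$, choose $n$ uniform residues and encrypt them. For each one, compute $x$, $u^*$ and $y^*$, and draw a response from $\gamma_x$. None of this uses the key. The resulting sample, to the precision the learner reads, is within $O(n2^{-\ell})$ of a true sample in total variation.

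Run the learner, and apply its sampler at the covariate formed from $\mathsf c$. The output lies in the corresponding cube $Q$ with probability at least $\kappa-O(n2^{-\ell})$. In that event, the signs of its $u$-coordinates reveal $\mathsf a$. The RSA assumption forces $\kappa=\ell^{-\omega(1)}$. $\square$

### B.3 Convergence for log-concave conditionals

**Lemma 3 (Meeting probability).** *Fix $x$ and $T$ with $\|T\|\le B$. Couple two chains (5) by reflection, from $Y^0\sim p_0(\cdot|x)$ and $\tilde Y^0=0$. Let $H$ be the penalty of Section 4.2 formed from these paths. Then*
$$\mathbb P(Y^N\ne\tilde Y^N)\le3/n+\tau\,\mathbb E\,H(T).$$

*Proof.* Put
$$D_j=|Y^j-\tilde Y^j|,\qquad a_j=|F_T(Y^j)-F_T(\tilde Y^j)|,\qquad e_j=(a_j-D_j)_+ .$$
Since $\Pi$ is nonexpansive and $|\nabla T|\le B$, we have $a_j\le(1-h)D_j+2hB$. Considering separately $D_j\le2B$ and $D_j>2B$ gives
$$a_j\le D_j-h(D_j-2B)_++e_j .\tag{9}$$

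Let $\Psi(r)=r+4B(1-e^{-r/(4B)})$ for $r\ge0$. Then $1\le\Psi'\le2$ and $\Psi(r)\le2r$. Moreover,
$$-4\Psi''(r)\mathbf 1_{r>0}+(r-2B)_+\ge\frac r{22B^2}+\frac{\mathbf 1_{r>0}}{6B}.\tag{10}$$
Indeed, the left side is at least $1/(eB)$ for $0<r\le4B$, and at least $r/2$ for $r>4B$.

By the reflection principle, one coupled step can be realized as follows. Run two mirror-image Brownian motions, of variance $2$ per unit time, from the two means for time $h$, and merge them when they meet. Their distance $D(s)$ is a Brownian motion of variance $8$ per unit time, absorbed at zero, with $D(0)=a_j$ and $D(h)=D_{j+1}$.

Condition on the chains up to step $j$. Itô's formula gives
$$\mathbb E\,\Psi(D_{j+1})=\Psi(a_j)+4\int_0^h\mathbb E\big[\Psi''(D(s))\mathbf 1_{D(s)>0}\big]\,ds .$$
Since $D(s)$ is a martingale absorbed at zero, for $s\le h$ we have
$$\mathbb E\,D(s)=a_j,\quad\mathbb E(D(s)-2B)_+\le\mathbb E(D_{j+1}-2B)_+,\quad\mathbb P(D(s)>0)\ge\mathbb P(D_{j+1}>0).$$
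By (9), we also have $\Psi(a_{j+1})\le\Psi(D_{j+1})-h(D_{j+1}-2B)_++2e_{j+1}$.

Combine these facts with (10), and remove the conditioning. With $\rho=h/(44B^2)$,
$$\mathbb E\,\Psi(a_{j+1})\le(1-\rho)\,\mathbb E\,\Psi(a_j)-\frac h{6B}\,\mathbb P(D_{j+1}>0)+2\,\mathbb E\,e_{j+1}.$$
Chains that have met stay together, so $\mathbb P(D_j>0)$ is nonincreasing in $j$. Lemma 4 gives $\mathbb E\,\Psi(a_0)\le8B$. Also $(1-\rho)^N\le1/n$, and hence $\sum_{i<N}(1-\rho)^i\ge1/(2\rho)$. Iterating and using $\Psi\ge0$, we obtain
$$\frac{11B}3\,\mathbb P(D_N>0)\le\frac{8B}n+2\sum_{j=1}^N\mathbb E\,e_j .$$
The sum equals $\tau\,\mathbb E\,H(T)$, and the claim follows. $\square$

*Proof of Theorem 3.* Each $T_b$ is a combination of $O(nNd)$ derivatives of features. All steps can therefore be carried out with polynomially many kernel evaluations.

**Step 1: regret.** On $\mathcal K$, the map $y\mapsto(1-h)y+h\nabla T_0(x,y)$ has Jacobian $I-h(I-\nabla^2T_0)$. By (L) and $h(1+B)\le1$, its norm is at most one. Thus $F_{T_0}$ is nonexpansive, and $H_b(T_0)=0$ for all paths.

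The function $H_b$ is convex and $2$-Lipschitz, because $F_T(y)$ is affine and $h$-Lipschitz in $T$. The subgradient $g_b$ used in round $b$ thus has norm at most $B+3+|Y_b|$, and $\mathbb E\|g_b\|^2\le25B^2$. Projected online gradient descent with step size $\alpha$ satisfies, for any sequence of convex losses (Zinkevich, 2003),
$$\sum_{b=1}^n\big(L_b(T_b)-L_b(T_0)\big)\le\frac{B^2}{2\alpha}+\frac\alpha2\sum_{b=1}^n\|g_b\|^2 .$$
The pair $(X_b,Y_b)$ is independent of $T_b$. Taking expectations with $\alpha=1/(5\sqrt n)$ and using (1), we get, for uniform $b$,
$$\mathbb E\,J(T_b)+\mathbb E\,H_b(T_b)\le5B^2/\sqrt n .\tag{11}$$

**Step 2: total variation.** Given $T_b$ and $X_b=x$, the endpoint $\tilde Y^N$ in round $b$ has law $\nu(\cdot|x)$. Lemma 3 compares it with $Y^N$.

Next, compare the unprojected chain (2), started from $p_0(\cdot|x)$, with the stationary diffusion. Apply Lemma 5 with $R=2B$, and then Pinsker's inequality. If the two paths agree and stay in $\mathcal K$, they also agree with the projected chain (5). Averaging over $x$ and $T_b$ with Jensen's inequality gives
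$$\mathbb E\,TV(p_0,\nu)\le\frac3n+\tau\,\mathbb E\,H_b(T_b)+\sqrt{\tfrac12\big(\tau\,\mathbb E\,J(T_b)+128B^4h\tau\big)}+N\,\mathbb P(Y\notin\mathcal K).$$
Put $\kappa=\tau B^2/\sqrt n$. By (11) and $h\le1/(B^2\sqrt n)$, the first three terms are $\lesssim\kappa+\sqrt\kappa$. Total variation is at most one, so $\sqrt\kappa$ alone suffices. This is the stated upper bound.

**Step 3: the lower bound.** Let $X$ be uniform on $\{1,\dots,m\}$ with $m=\lceil\sqrt n\rceil$. Let $\phi(x,y)$ be $\sin y$ times the $x$-th basis vector of $\mathbb R^m$. Every $T_0\in\{\pm1/(2\sqrt m)\}^m$ satisfies the assumptions.

At each $x$, the two possible conditionals have total variation distance $\gtrsim m^{-1/2}$ and KL divergence $\lesssim1/m$. Changing one sign therefore changes the law of the sample by $\lesssim n/m^2\le1$ in KL divergence. Assouad's lemma gives minimax error $\gtrsim m^{-1/2}\gtrsim n^{-1/4}$. $\square$

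## C Auxiliary results

Throughout this section, (A)–(C) hold, $x$ is fixed, and $p=p_0(\cdot|x)$. Note that $e^{-2B}\le p/q_0\le e^{2B}$.

**Lemma 4 (Moments).** *If $Y\sim p$, then $\mathbb E|Y|^2\le4B^2$ and $\mathbb P(|Y|>3B+\sqrt{2\log n})\le1/n$.*

*Proof.* Integration by parts gives
$$\mathbb E|Y|^2=d+\mathbb E\langle Y,\nabla T_0\rangle\le B^2+B\,(\mathbb E|Y|^2)^{1/2},$$
which implies the first claim. Gaussian concentration bounds the tail probability by $e^{2B}\exp\big(-\frac12(2B+\sqrt{2\log n})^2\big)\le1/n$. $\square$

**Lemma 5 (Discretization; cf. Dalalyan, 2017).** *Let $h\le1$, $\tau=Nh$, $R\ge2B$ and $\mathbb E|Z_0|^2\le R^2$. For any $T\in\mathcal H$, the KL divergence of $(Z_{jh})_{j\le N}$ from the chain (2) with the same initial law is at most*
$$\frac h2\sum_{j<N}\mathbb E\,|\nabla(T-T_0)(x,Z_{jh})|^2+32B^2R^2h\tau .$$

*Proof.* Variation of constants gives $\|Z_t\|_{L^2}\le R+B+\sqrt d\le2R$. So for $t\in[jh,(j+1)h]$,
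$$\|Z_t-Z_{jh}\|_{L^2}\le h(B+2R)+\sqrt{2hd}\le4R\sqrt h .$$
Write $b_T(y)=\nabla T(x,y)-y$. Girsanov's theorem and data processing bound the divergence by
$$\frac14\sum_{j<N}\int_{jh}^{(j+1)h}\mathbb E\,|b_{T_0}(Z_t)-b_T(Z_{jh})|^2\,dt .$$
Add and subtract $b_{T_0}(Z_{jh})$, and use that $b_{T_0}$ is $2B$-Lipschitz. $\square$

**Lemma 6 (Mixing).** *Assume (P). If $Z_0=y$, $|y|\le R$, $R\ge2B$ and $\tau\ge1$, then*
$$TV\big(\operatorname{law}(Z_\tau),p\big)\le\tfrac12\exp\big(R^2/2-(\tau-1)/C_P\big).$$

*Proof.* Let $\mu$ be the law of $Z_1$. Let $\mu_0$ be the law at time one of the Ornstein–Uhlenbeck process started at $y$. The drifts differ by at most $B$, so Girsanov's theorem gives $\int(d\mu/d\mu_0)^2d\mu_0\le e^{B^2/2}$. A Gaussian computation gives
$$d\mu_0/dq_0\le(1-e^{-2})^{-d/2}e^{|y|^2/2}\le e^{(d+R^2)/2}.$$
Hence $\chi^2(\mu\|p)\le\exp\big(B^2/2+2B+(d+R^2)/2\big)\le e^{R^2}$. Under (P), this divergence contracts by $e^{-2t/C_P}$ in time $t$. We conclude with $TV\le\frac12\sqrt{\chi^2}$. $\square$

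**Lemma 7 (Log-Sobolev inequality).** *Under (P), $p$ has log-Sobolev constant $O(B^2C_P)$.*

*Proof.* Let $\mathcal I$ denote relative Fisher information. The Gaussian log-Sobolev inequality gives, for every law $\mu$,
$$KL(\mu\|p)\le\tfrac12\mathcal I(\mu\|q_0)+2B\le\mathcal I(\mu\|p)+B^2+2B .$$
A log-Sobolev inequality with constant $c_1$ and additive defect $c_2$, together with (P), implies one without defect and with constant $O(c_1+(1+c_2)C_P)$ (Bakry et al., 2014, Proposition 5.1.3). $\square$

## D Failure of the uncorrected estimator

*Proof of Proposition 1.* Fix smooth compactly supported functions $f$ and $g$ with the following properties:

- $f(v)=v$ on $[-3,3]$, and $f''\le1/2$ everywhere;
- $g$ is supported in $[-3,-1]$, and equals $100$ on $[-\frac52,-\frac32]$.

For large $L$, let
$$\phi(x,y)=c_0\big((f+g)(y/L),\;g(y/L)\big),\qquad T_0=\frac{L^2}{c_0}(1,-1),$$
where the constant $c_0$ ensures (B). Then $B=\|T_0\|$ is a constant multiple of $L^2$, and $T_0(x,y)=L^2f(y/L)$.

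The density $p_0$ is $\frac12$-strongly log-concave, with mode $L$. So $I=[\frac34L,\frac54L]$ has mass at least $1-e^{-c'L^2}$ for some $c'>0$. With probability at least $1-ne^{-c'L^2}$, all responses lie in $I$.

On that event, the second coordinate of $\hat\xi$ vanishes, as do the second row and column of $\hat C$. For every $\lambda$, we thus have $\hat T(x,y)=aL^2(f+g)(y/L)$ for some real $a$. At $y=Lv$ with $|v|\le3$, the fitted log-density is, up to a constant,
$$L^2\big(-v^2/2+av+a\,g(v)\big).$$

If $a\le1/2$, its values for $v\in[\frac12,\frac58]$ exceed all its values on $I$ by at least $3L^2/128$. If $a>1/2$, its values for $v\in[-\frac52,-\frac32]$ exceed them by at least $45L^2$. In both cases $p_{\hat T}(I)\le4e^{-3L^2/128}$, which proves the claim. $\square$
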